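\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Dichotomizing a Weighted Network:\\
Sharp Limits for Testing Community Structures at Every Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

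\begin{abstract}
Weighted networks are often stored as binary ones. In the two-community
weighted stochastic block model, a consistent test for community structure
exists once a signal-to-noise ratio $\lambda$ exceeds $1$, and Yuan and Shang
computed how far this limit rises when the weights are cut at a threshold. We
determine how much of the loss is unavoidable. Each node may encode the weights
that it records in an arbitrary way, with an overall budget of $r$ bits per
weight. (a) For Gaussian weights, the sharp limit over all such schemes is
$1/(1-4^{-r})$ when $r\ge0.906\ldots$, and $1.330\ldots/\sqrt r$ for smaller
$r$. (b) For general weights, the sharp limit over schemes in which a node does
not use the names of its neighbors is $1/(1-D(r))$, where $D$ is the
distortion-rate function of the score. (c) In the worst case over weight
distributions, the best dichotomization costs a factor of exactly $4/3$, while
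the cost of thresholding is unbounded. The limits are attained in polynomial
time, and they are also the limits for weak recovery of the communities.
\end{abstract}

\section{Introduction}

Before clustering a network, one would like to know whether it has communities
at all. For the unweighted stochastic block model with two symmetric
communities, the sharp limit of this testing problem is known
(\cite{MNS15,B18}). Yuan and Shang \cite{YS22} treated weights from an
exponential family. They showed that a consistent test exists when a
signal-to-noise ratio $\lambda$ is above $1$, and does not exist when it is
below $1$. The same Fisher information criterion governs spiked random matrices
(\cite{LKZ15,PWBM18}).

In practice the weights are often not kept. They are cut at a threshold, or each
respondent is asked to name only the strongest ties. Thomas and Blitzstein
\cite{TB11a,TB11b} documented the damage done by both rules, and raised the
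question of the best binary summary of a weighted network. Yuan and Shang
measured the damage done by a threshold through the shift of the testing limit.
For exponential weights the best threshold moves the limit from $1$ to $1.544$,
and for Gaussian weights their formula gives $\pi/2$. This leaves open whether
the loss is due to keeping one bit per weight, or to the rule that chooses the
bits.

We answer this question for local rules. A node may look at all the weights that
it records and report any function of them. Only the number of bits is limited.
There are three main results. (a) For Gaussian weights we find the sharp limit
over all local rules, at every rate $r$. It has a phase transition at
$r_*\approx0.906$ bits per weight. Above $r_*$ it is optimal to describe all
weights equally well, and below $r_*$ it is optimal to discard a fraction of the
nodes. (b) For general weights we find the sharp limit over anonymous rules. In a
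directed network this class contains thresholds, fixed-choice designs, and every
other rule by which a node treats its ties symmetrically. The limit is given by
Shannon's distortion-rate function of the score. (c) One bit per weight always
suffices when $\lambda>4/3$, and no smaller constant works.

The closest earlier results, \cite[Theorem 2.4]{YS22} and the analysis of sign
quantization by Kunisky \cite{K24}, concern a fixed map applied to each entry.
Entrywise discretization is also used in \cite{XJL20}. Such a map produces
another block model with independent entries, so that only the Fisher
information has to be recomputed. Arbitrary encoders are studied in the theory
of inference under communication constraints. That theory gives error exponents
for fixed alphabets (\cite{AC86}), and high-dimensional rates up to constant
factors (\cite{BHO20,SVZ23}). Communication and memory bounds for planted
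problems (\cite{CG19,RWYZ21,GHPS26}) also concern orders of magnitude. On the
constructive side, random spherical codes are known to act like additive
Gaussian noise (\cite{KR21}), which suggests the factor $1-4^{-r}$. We know of no
earlier result that locates a community detection threshold for arbitrary
encoders.

The main work is the lower bound. It cannot be read off from the Fisher
information of the messages. The weights of one node carry a signal of constant
order, so all terms in the expansion of its likelihood ratio matter. For
instance, a node that reports a Gaussian row up to an overall sign has zero
Fisher information, yet the sample covariance of the rows is left intact. We
bound all these terms with sharp constants (Proposition \ref{prop:row}).

Two questions are not settled here. In an undirected network our lower bounds
assume that each weight is recorded by one of its endpoints. They do not cover
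schemes in which both endpoints encode the same weight. Also, for non-Gaussian
weights and rules that are not anonymous, we obtain two bounds which we do not
show to agree in general.

Section \ref{sec:main} states the limits and the resulting information loss.
Section \ref{sec:scheme} describes a scheme and a test that attain them. All
proofs are in Section \ref{sec:proof}.

\subsection{Problem Formulation}

The nodes $i\in[n]$ have independent uniform labels $\sigma_i\in\{\pm1\}$. Let
$\mathcal E$ be a set of ordered pairs of distinct nodes, where
$(i,j)\in\mathcal E$ means that node $i$ records a weight $A_{ij}$. We treat two
cases together.
\begin{itemize}
\item \emph{Undirected network} ($\nu=1$): exactly one of $(i,j)$ and $(j,i)$ is
in $\mathcal E$. The choice is arbitrary but not random.
\item \emph{Directed network} ($\nu=2$): both are in $\mathcal E$.
\end{itemize}
Put $B_i=\{j:(i,j)\in\mathcal E\}$, $d_i=|B_i|$ and
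$N=|\mathcal E|=\nu\binom n2$. Let $P\ne Q$ be distributions on $\R$ that depend
on $n$, and let $\mu=(P+Q)/2$. Under $H_0$, the weights are independent with law
$\mu$. Under $H_1$, they are independent given $\sigma$, with $A_{ij}\sim P$ if
$\sigma_i=\sigma_j$ and $A_{ij}\sim Q$ otherwise. A sequence of tests is
\emph{consistent} if both error probabilities tend to zero.

Define the number $\theta>0$ and the \emph{score} function $X$ by
\[
dP=(1+\theta X)\,d\mu,\qquad dQ=(1-\theta X)\,d\mu,\qquad \E_\mu X^2=1 .
\]
We assume throughout that
\begin{equation}\label{A}
\nu n\theta^2\to\lambda\in(0,\infty),\qquad \sup_n\E_\mu X^4<\infty,\qquad
X\text{ converges in law under $\mu$ to some }S .
\end{equation}
Then $\E S=0$ and $\E S^2=1$.

This contains the exponential family model of \cite{YS22}. Let $P_\tau$ have
density proportional to $e^{\tau^TT-\psi(\tau)}$, with $\tau$ interior to the
natural parameter space. Let $P$ and $Q$ have parameters
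$\tau\mp\delta/\sqrt n$. Then
\[
h:=\tfrac12\log\tfrac{dP}{dQ}=-\frac{\delta^T(T-\nabla\psi(\tau))}{\sqrt n}+O(n^{-3/2}),
\qquad \theta X=\tanh h,\qquad \frac{d\mu}{dP_\tau}=(1+O(n^{-1}))\cosh h .
\]
So \eqref{A} holds with $\lambda=\nu\,\delta^T\nabla^2\psi(\tau)\delta$, and $S$
is $-\delta^TT$ standardized under $P_\tau$. Both $\chi^2$ divergences between
$\mu$ and $P_\tau$ are $O(n^{-2})$. Hence our null and the null
$P_\tau^{\otimes N}$ of \cite{YS22} are mutually contiguous, and they have the
same consistent tests.

\begin{Definition}\label{def:scheme}
A \emph{local scheme of rate $r$} consists of a random seed $U$, independent of
$(\sigma,A)$, and messages
\[
M_i=f_i\big((A_{ij})_{j\in B_i},U\big)\in\{0,1\}^{\ell_i},\qquad
\sum_{i=1}^n\ell_i\le rN .
\]
The $f_i$ are arbitrary measurable maps, which may depend on $n$, $P$ and $Q$.
The statistician observes $M_1,\dots,M_n$ and $U$.

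The scheme is a \emph{dichotomization} if $\ell_i=d_i$ for all $i$, so that the
messages form a binary network on $\mathcal E$.

The scheme is \emph{anonymous} if $\ell_i\le rd_i$ for all $i$, and $f_i$
receives its weights in a uniformly random order $\pi_i$. The $\pi_i$ are
independent of each other and of $(\sigma,A,U)$. They are observed by the
statistician, but they are not arguments of $f_i$.
\end{Definition}

A dichotomization that commutes with permutations of each row can be run as an
anonymous scheme, since the statistician can undo $\pi_i$. An anonymous scheme is
a local scheme with a larger seed.

\subsection{Notation}

We write $|v|$ for the Euclidean norm, $v_B$ for the restriction of $v$ to $B$,
and $v^\alpha=\prod_{a\in\alpha}v_a$ for a set $\alpha$. The operator and
Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. Mutual information
$I(\cdot\,;\cdot)$ and entropy are in bits, while $\log$ and Kullback--Leibler
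divergences are to base $e$. The laws of the observed data under $H_0$ and $H_1$
are $\PP_0$ and $\PP_1$. The rate $r>0$ is fixed as $n\to\infty$.

\section{Sharp Limits and the Unavoidable Information Loss}\label{sec:main}

\subsection{Sharp Limits at a Given Rate}

Let $u_*=1.2564\ldots$ be the positive root of $e^u=1+2u$, and let
$r_*=u_*/\log4=0.9063\ldots$. Define
\[
\rho_G(r)=
\begin{cases}
1-4^{-r}, & r\ge r_*,\\[2pt]
(1-4^{-r_*})\sqrt{r/r_*}, & r\le r_* .
\end{cases}
\]

\begin{Theorem}\label{thm:gauss}
Suppose $S$ is standard normal.
\begin{itemize}
\item[(I)] If $\lambda\rho_G(r)<1$, no local scheme of rate $r$ admits a
consistent test.
\item[(II)] If $\lambda\rho_G(r)>1$, some local scheme of rate $r$ admits a
consistent test.
\end{itemize}
Part (II) holds for every $S$.
\end{Theorem}

For general weights the limit involves the distortion-rate function of the score,
\[
D(r)=\inf\{\E(S-Y)^2:\ I(S;Y)\le r\}.
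\]
We use the following standard facts (\cite[Chapter 10]{CT06}). The function $D$
is convex and nonincreasing, hence continuous on $(0,\infty)$, and
\begin{equation}\label{shannon}
\mathcal N_S\,4^{-r}\le D(r)\le4^{-r}.
\end{equation}
Here $\mathcal N_S\le1$ is the entropy power of $S$, taken to be $0$ if $S$ has
no density.

\begin{Theorem}\label{thm:anon}
For every $S$ the following hold.
\begin{itemize}
\item[(I)] If $\lambda(1-D(r))<1$, no anonymous scheme of rate $r$ admits a
consistent test.
\item[(II)] If $\lambda(1-D(r))>1$, some anonymous scheme of rate $r$ admits a
consistent test.
\end{itemize}
\end{Theorem}

For Gaussian weights, anonymity therefore costs nothing exactly when $r\ge r_*$.
As $r\to0$, the anonymous limit grows like $1/r$, and the unrestricted limit only
like $1/\sqrt r$.

Theorem \ref{thm:gauss} is a case of two bounds that hold for every $S$. Put
$c_*=(1-e^{-u_*})^2/u_*$ and
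\[
\varphi(u)=\begin{cases}c_*u,&u\le u_*,\\ (1-e^{-u})^2,&u\ge u_*,\end{cases}
\qquad \Phi(t)=\varphi\Big(\log\frac1t\Big),\qquad \Phi(0)=1 .
\]
The ratio $(1-e^{-u})^2/u$ increases up to $u_*$ and decreases afterwards, and
$(1-e^{-u})^2$ is concave for $u\ge\log2$. Hence $\varphi$ is increasing and
concave on $\R$, and $\Phi(t)\ge(1-t)^2$ on $[0,1]$. Let $\Psi$ be the least
concave majorant of $\Phi\circ D$ on $[0,\infty)$. It is nondecreasing, with
values in $[0,1]$. Define
\[
\rho^+(r)=\sqrt{\Psi(r)},\qquad \rho^-(r)=\sup_{s\ge r}\sqrt{r/s}\,\big(1-D(s)\big).
\]

\begin{Theorem}\label{thm:general}
For every $S$ the following hold.
\begin{itemize}
\item[(I)] If $\lambda\rho^+(r)<1$, no local scheme of rate $r$ admits a
consistent test.
\item[(II)] If $\lambda\rho^-(r)>1$, some local scheme of rate $r$ admits a
consistent test.
\end{itemize}
\end{Theorem}

By \eqref{shannon}, the concave function
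$s\mapsto\varphi(s\log4-\log\mathcal N_S)$ majorizes $\Phi\circ D$. Therefore
\begin{equation}\label{slb}
\rho^+(r)\le1-\mathcal N_S4^{-r}\qquad\text{for }r\ge r_* .
\end{equation}
In particular, the two bounds agree whenever $r\ge r_*$ and the first inequality
in \eqref{shannon} is an equality.

\subsection{Information Loss of the Best Dichotomization}

\begin{Corollary}\label{cor:one}
The following hold for dichotomizations.
\begin{itemize}
\item[(I)] If $S$ is standard normal and $\lambda<4/3$, no dichotomization
admits a consistent test.
\item[(II)] For every $S$, if $\lambda>4/3$, some dichotomization admits a
consistent test.
\item[(III)] If $S$ is discrete with entropy at most one bit, then some
dichotomization admits a consistent test whenever $\lambda>1$. For every other
$S$ we have $\rho^+(1)<1$, so that some loss is unavoidable.
\end{itemize}
\end{Corollary}

For comparison, suppose one fixed rule turns each weight separately into a bit
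$Y$, and let $p=\E Y$ under $H_0$. The result is a binary block model with
signal-to-noise ratio
\begin{equation}\label{entry}
\lambda\,\frac{(\E[SY])^2}{p(1-p)} .
\end{equation}
For a threshold, this is the quantity in \cite[Theorem 2.4]{YS22}.

\medskip\noindent{\bf Example 1 (Normal distribution).}
Let $P$ and $Q$ be normal with a common variance and different means. Then $S$ is
standard normal. The best threshold gives the limit $\pi/2\approx1.571$, and the
best dichotomization gives $4/3$. Theorem \ref{thm:gauss} also applies to sparse
summaries. If each node names only $o(n)$ partners, chosen from its row by any
rule, the rate tends to zero. So no test is consistent, however large the
constant $\lambda$ is.

\medskip\noindent{\bf Example 2 (Exponential distribution).}
Here $S=\pm(Z-1)$ with $Z$ standard exponential, and the best threshold gives
$1.544$ by \cite[Corollary 2.5]{YS22}. Since $\mathcal N_S=e/(2\pi)$, inequality
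\eqref{slb} excludes every dichotomization when $\lambda\le1.12$. In the other
direction, let $Y=\lfloor Z/1.49\rfloor$. This variable is geometric with ratio
$q=e^{-1.49}$, and its entropy is below $0.995$ bits. Since $Z-1.49Y$ is
independent of $Y$,
\[
1-D(1)\ge\Var\E[Z\mid Y]=\frac{1.49^2\,q}{(1-q)^2}>\frac56 .
\]
So some dichotomization admits a consistent test when $\lambda\ge1.2$.

\medskip\noindent{\bf Example 3 (Weights on many scales).}
Under $\mu$, let a weight take each of the values $\pm2^j/\sqrt J$ with
probability $4^{-j}/2$, for $1\le j\le J$, and let it be $0$ otherwise. Let $X$
be the identity. Then $\PP(|S|>u)\le4/(3Ju^2)$. For a bit $Y$ with $p\le1/2$,
\[
|\E[SY]|\le\int_0^\infty\min\Big\{p,\frac4{3Ju^2}\Big\}\,du=4\sqrt{\frac p{3J}} .
\]
The case $p>1/2$ follows by passing to $1-Y$. By \eqref{entry}, every such
entrywise rule needs $\lambda\ge3J/32$, whereas $\lambda>4/3$ is enough for a
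local rule.

\begin{table}[h]
\centering
\caption{Testing limits for $\lambda$.}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Weights & Full data & Best threshold & Best dichotomization\\
\hline
Normal & $1$ & $\pi/2$ & $4/3$\\
Exponential & $1$ & $1.544$ & between $1.12$ and $1.20$\\
Worst case & $1$ & $\infty$ & $4/3$\\
\hline
\end{tabular}
\end{table}

\subsection{Contiguity and Weak Recovery}

The same limits govern the estimation of the labels.

\begin{Theorem}\label{thm:strong}
Consider the setting of Theorem \ref{thm:gauss}, \ref{thm:anon} or
\ref{thm:general}.
\begin{itemize}
\item[(I)] Under the condition of part (I), and for every scheme in the stated
class, $\PP_1$ is contiguous to $\PP_0$. Moreover,
$\E\langle\hat v,\sigma\rangle^2=o(n)$ under $H_1$ for every unit vector
$\hat v$ computed from the observed data.
\item[(II)] Under the condition of part (II), the scheme and the test can be run
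in polynomial time. They also yield a unit vector $\hat v$ such that, for some
$c>0$, $\langle\hat v,\sigma\rangle^2\ge cn$ with probability tending to one
under $H_1$.
\end{itemize}
\end{Theorem}

\section{An Optimal Scheme and Test}\label{sec:scheme}

Each node uses its bits to simulate a memoryless noisy channel. This is the
reverse Shannon theorem (\cite{BSST02}), carried out by rejection sampling as in
\cite{HJMR10}. The binary network produced in this way is a code, and it is
decoded before testing. Running times count real arithmetic and evaluations of
the functions $X$ and $W$ as single steps.

Let $W(y\mid x)$ be a channel from $\R$ to a finite set. We require it to be
continuous in $x$ and bounded below by a positive constant. Let $Y$ be its output
for the input $S$, let $\omega$ be the law of $Y$, and suppose
$I(S;Y)<r_1<r_2<r$. Put $\kappa=\Var\E[S\mid Y]$ and
$L=\lceil C_0\log n\rceil$. For blocks $x,y$ of length $L$ let
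\[
\iota(x,y)=\sum_{j=1}^L\log_2\frac{W(y_j\mid x_j)}{\omega(y_j)} .
\]

\emph{Encoding.} A node with $d_i<\sqrt n$ sends nothing. Any other node cuts its
list of scores $X(A_{ij})$ into blocks of length $L$. It fills the last block
with the scores of dummy weights drawn from $\mu$. For each block, the seed
supplies $2^{\lfloor r_2L\rfloor}$ fresh independent codewords with law
$\omega^{\otimes L}$. For a block $x$, the node goes through the codewords and
accepts $y$ with probability
$2^{\iota(x,y)-r_1L}\mathbf 1\{\iota(x,y)\le r_1L\}$. It sends the index of the
first accepted codeword, or the first index if none is accepted.

\emph{Testing.} The statistician deletes the silent nodes. The codewords give a
symbol $Y_e$ for each remaining pair $e\in\mathcal E$. Put
\[
g(y)=\frac{\E_\mu[X\,W(y\mid X)]}{\E_\mu W(y\mid X)},\qquad
\kappa_n=\sum_yg(y)^2\,\E_\mu W(y\mid X),\qquad
Z_{ij}=\frac1{\sqrt{\nu\kappa_nn}}\sum_{e\in\mathcal E\cap\{(i,j),(j,i)\}}g(Y_e),
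\]
with $Z_{ii}=0$. The test statistic is the largest eigenvalue
$\lambda_{\max}(Z)$.

\begin{Theorem}\label{thm:scheme}
Suppose $a=\sqrt{\lambda\kappa}>1$ and $C_0$ is large enough. For large $n$ the
scheme is anonymous of rate $r$. In probability, $\lambda_{\max}(Z)\to2$ under
$H_0$ and $\lambda_{\max}(Z)\to a+1/a$ under $H_1$. For every $\varepsilon>0$,
the channel can be chosen with $\kappa>1-D(r)-\varepsilon$.
\end{Theorem}

Thus any fixed rejection level in $(2,a+1/a)$ gives a consistent test.

\section{Proofs of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:scheme} and the Upper Bounds}\label{sec:upper}

We use the following case of \cite[Theorem 2.7]{KY13}. Let $\Xi$ be a real
symmetric $n\times n$ matrix with zero diagonal. Suppose the entries of
$\sqrt n\,\Xi$ above the diagonal are independent, centered, uniformly bounded
and of variance one. Then $\|\Xi\|_\op$ and $\lambda_{\max}(\Xi)$ tend to $2$ in
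probability. For deterministic unit vectors $v$ and fixed $a>1$,
$\lambda_{\max}(\Xi+avv^T)\to a+1/a$ in probability. (Supplying the random
diagonal required in \cite{KY13} changes the matrix by $O(n^{-1/2})$ in norm.)

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
A node with $d_i\ge\sqrt n$ sends at most $r_2(d_i+L)\le rd_i$ bits. If there are
$m$ silent nodes, then $\binom m2\le m\sqrt n$, so $m=O(\sqrt n)$.

For a block $x$, let $\epsilon(x)$ be the probability that $\iota(x,y)>r_1L$ when
$y\sim W^{\otimes L}(\cdot\mid x)$. A codeword is accepted with probability
$2^{-r_1L}(1-\epsilon(x))$. An accepted codeword has the law
$W^{\otimes L}(\cdot\mid x)$ conditioned on $\iota\le r_1L$. So the total
variation distance between the law of the decoded block and
$W^{\otimes L}(\cdot\mid x)$ is at most
\[
3\epsilon(x)+\exp\big(-2^{(r_2-r_1)L-2}\big).
\]
Under each of $P$, $Q$ and $\mu$, the score converges in law to $S$. Hence, under
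$H_0$ or given $\sigma$, the terms of $\iota$ are independent and bounded, with
means $I(S;Y)+o(1)$. Hoeffding's inequality gives $\E\epsilon(x)\le n^{-3}$ for
large $C_0$. There are at most $n^2$ blocks. Up to $o(1)$ in total variation, we
may therefore assume that the $Y_e$ are drawn independently from
$W(\cdot\mid X(A_e))$.

By \eqref{A}, $g$ is uniformly bounded and $\kappa_n\to\kappa$. This gives the
claim under $H_0$. Given $\sigma$, the entry $\sqrt nZ_{ij}$ has mean
$\theta\sqrt{\nu\kappa_n}\,\sigma_i\sigma_j$. Its standard deviation is
$1+c_1+c_2\sigma_i\sigma_j$ with $c_1,c_2=O(\theta)$. Conjugation by
$\mathrm{diag}(\sigma)$ preserves norms, so
$Z=\Xi+a\sigma\sigma^T/n+o_P(1)$ in operator norm on the $n-O(\sqrt n)$
remaining nodes. This gives the claim under $H_1$.

To choose $W$, start with $Y$ such that $I(S;Y)\le r$ and $\E(S-Y)^2$ is close to
$D(r)$. Round $Y$ to a large finite set, which does not increase the information.
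With a small probability, replace it by an independent uniform element of that
set. This bounds $W$ from below and, by convexity, makes $I(S;Y)<r$. Finally
approximate $W$ in $L^1$ of the law of $S$ by a continuous channel with the same
lower bound, which changes $I(S;Y)$ arbitrarily little. Each step changes
$\E(S-Y)^2$ arbitrarily little, and $\kappa\ge1-\E(S-Y)^2$.
\end{proof}

Theorem \ref{thm:anon}(II) follows at once. For Theorem \ref{thm:general}(II),
take $s\ge r$ with $\lambda\sqrt{r/s}\,(1-D(s))>1$. Keep only the weights among
the first $\lfloor n\sqrt{r/s}\rfloor$ nodes. There are at most $Nr/s$ of them,
and this subnetwork has signal-to-noise ratio $\lambda\sqrt{r/s}$. Apply Theorem
\ref{thm:scheme} to it at rate $s$.

The codebooks have polynomial size. If $\hat v$ is a top unit eigenvector of $Z$,
then under $H_1$
\[
a\langle\hat v,\sigma\rangle^2/n\ge\lambda_{\max}(Z)-\lambda_{\max}(\Xi)-o_P(1)
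=a+1/a-2-o_P(1).
\]
Extending $\hat v$ by zeros to the deleted nodes proves Theorem
\ref{thm:strong}(II). \qed

\subsection{What One Message Can Retain}\label{sec:row}

In this subsection we work under $H_0$ with one node and a fixed seed. The node
has $d=d(n)\to\infty$ weights, with scores $x=(x_1,\dots,x_d)$. It sends a
message $M$ of $\ell$ bits. Let $x'$ be a conditionally independent copy of $x$
given what the statistician sees. This is $M$ in the \emph{general case}, and
$(M,\pi)$ in the \emph{anonymous case}. Each of $x$ and $x'$ has independent
coordinates distributed as $X$. Fix $\eta>0$ and put
\begin{equation}\label{rho}
\rho=\sqrt{\Psi(\ell/d+\eta)}\ \text{ in the general case},\qquad
\rho=1-D(r+\eta)\ \text{ in the anonymous case}.
\end{equation}
For $\alpha,\beta\subset[d]$ let $K(\alpha,\beta)=\E[x^\alpha x'^\beta]$. The
monomials $x^\alpha$ are orthonormal. Hence $K$ is a symmetric matrix with
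$\|K\|_\op\le1$, and $K(\emptyset,\beta)=0$ for $\beta\neq\emptyset$.

\begin{Proposition}\label{prop:row}
Let $s$ be uniform on $\{\pm1\}^d$. For each fixed $k\ge1$,
\[
\sup_{|w|\le1}\Big|\sum_{|\alpha|=|\beta|=k}K(\alpha,\beta)s^\alpha w^\beta\Big|
\le d^{k/2}\Big(\frac{\rho^k}{k!}+o_P(1)\Big).
\]
\end{Proposition}

We prove this for an arbitrary sequence of encoders, so the error is uniform in
the encoder. The first two lemmas use the bit budget to bound bilinear forms in
$(x,x')$. The third passes to multilinear forms. The fourth deals with the fact
that $w$ may depend on $s$ in any way.

\begin{Lemma}\label{lem:rate}
Let $F$ be events with $\liminf\PP(F)>0$, and let $\E_F$ be expectation
conditional on $F$. Let $\tilde M$ take at most $2^{\ell+o(d)}$ values. Put
$m=\E_F[x\mid\tilde M]$ and $G=\E_F[mm^T]$. Then
\[
\|G\|_\Fr^2\le d\,\Psi(\ell/d+\eta)+o(d),\qquad
\tr G\le d\big(1-D(\ell/d+\eta)\big)+o(d).
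\]
\end{Lemma}

\begin{proof}
Let $\Delta=\E_F[xx^T]-I$. Under $\PP$, the products $x_ax_b$ with $a<b$ are
orthonormal, and the $x_a^2-1$ are orthogonal with bounded norms. Bessel's
inequality, applied to $\mathbf 1_F/\PP(F)$, gives $\|\Delta\|_\Fr=O(1)$. With
$\Sigma=\E_F[(x-m)(x-m)^T]$ we have $G=I-\Sigma+\Delta$.

From now on all laws are conditional on $F$. Let $\delta_a$ be the mean square
error of the best linear predictor of $x_a-m_a$ from $(x_b-m_b)_{b<a}$. Let
$r_a=I(x_a;\tilde M,x_{<a})$. The divergence of the conditional law of $x$ from
its original product law is at most $\log(1/\PP(F))=O(1)$. This divergence equals
$(\log2)\sum_aI(x_a;x_{<a})$ plus the sum of the divergences of the marginals.
By the chain rule,
\begin{equation}\label{ratesum}
\sum_ar_a=\sum_aI(x_a;x_{<a})+I(x;\tilde M)\le\ell+o(d).
\end{equation}
Also, all but $O(\sqrt d)$ marginals have divergence at most $d^{-1/2}$. Their
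fourth moments are bounded. By Pinsker's inequality and \eqref{A}, they converge
uniformly to the law of $S$ in quadratic Wasserstein distance.

For such an index $a$, couple a copy of $S$ optimally to $x_a$, conditionally
independently of everything else given $x_a$. Some function of
$(\tilde M,x_{<a})$ predicts $x_a$ with mean square error $\delta_a$. Its mutual
information with $S$ is at most $r_a$. Therefore
$\sqrt{D(r_a)}\le\sqrt{\delta_a}+o(1)$, and so $\delta_a\ge D(r_a)-o(1)$.

We have $\tr\Sigma\ge\sum_a\delta_a$ and $\tr\Delta=O(\sqrt d)$. The trace bound
now follows from \eqref{ratesum} and the convexity of $D$. The function $\Phi$ is
nonincreasing, at most $1$, and uniformly continuous on $[0,1]$. So in the same
way
\begin{equation}\label{pivots}
\sum_a\Phi(\delta_a)\le\sum_a\Phi(D(r_a))+o(d)\le d\,\Psi(\ell/d+\eta)+o(d).
\end{equation}

Let $e_1,\dots,e_d$ be the eigenvalues of $\Sigma$. If $\Sigma$ is invertible,
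its triangular Cholesky factor has eigenvalues $\sqrt{\delta_a}$ and singular
values $\sqrt{e_a}$. By Weyl's inequality (\cite[Theorem 3.3.2]{HJ91}),
$(\log\delta_a)$ is majorized by $(\log e_a)$. Since $\varphi$ is concave,
\begin{equation}\label{weyl}
\sum_a\Phi(e_a)\le\sum_a\Phi(\delta_a).
\end{equation}
For singular $\Sigma$, apply this to $\Sigma+tI$, whose prediction errors are at
least $\delta_a$, and let $t\downarrow0$.

Since $G$ is positive semidefinite, the negative part of $I-\Sigma$ has Frobenius
norm at most $\|\Delta\|_\Fr$. Hence $\sum_a(e_a-1)_+=O(\sqrt d)$ and
$\|G\|_\Fr\le(\sum_a(1-e_a)_+^2)^{1/2}+O(1)$. Finally,
$(1-t)_+^2\le\Phi(t)+c_*(t-1)_+$ for all $t\ge0$. Together with \eqref{pivots}
and \eqref{weyl}, this gives the Frobenius bound.
\end{proof}

\begin{Lemma}\label{lem:bilinear}
For deterministic $d\times d$ matrices $C$ with $\|C\|_\Fr\le1$, we have
$|x^TCx'|/\sqrt d\le\rho+o_P(1)$.
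\end{Lemma}

\begin{proof}
\emph{General case.} We first add $o(d)$ bits to the message to remove large
conditional variances, in the spirit of the pinning method (\cite{M08}). Let
$z_1,\dots,z_J$ be the top $J=\lceil\sqrt d\rceil$ orthonormal eigenvectors of
$\E[xx^T\mid M]$, and let $\Pi$ project onto their span. Put
\[
\hat x=\mathbf 1\{|x|\le d\}\sum_{j\le J}\lfloor\langle x,z_j\rangle\rfloor z_j,\qquad
\tilde M=(M,\hat x),\qquad m=\E[x\mid\tilde M].
\]
Then $\tilde M$ takes at most $2^\ell(2d+1)^J=2^{\ell+o(d)}$ values. Define
$\tilde M'$ and $m'$ in the same way from $(M,x')$. For every unit vector $z$,
\[
\E[\langle z,x-m\rangle^2\mid M]\le\E[\langle z,x-\hat x\rangle^2\mid M]
\le\gamma:=\frac2J\,\E[|x|^2\mid M]+2\,\E[|\Pi x-\hat x|^2\mid M].
\]
Since $\E|\Pi x-\hat x|^2\le J+\E|x|^4/d^2$, we have $\E\gamma=O(\sqrt d)$. Write
\[
x^TCx'-m^TCm'=(x-m)^TCx'+m^TC(x'-m').
\]
Given $M$, the pairs $(x,m)$ and $(x',m')$ are independent. So the two terms have
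conditional second moments at most $\gamma\,\E[|Cx'|^2\mid M]$ and
$\gamma\,\E[|C^Tm|^2\mid M]$. As $\E|Cx'|^2\le1$ and $\E|C^Tm|^2\le1$, the
difference is $O_P(d^{1/4})$.

Suppose that $F=\{m^TCm'>(\rho+\varepsilon)\sqrt d\}$ has probability at least
$\varepsilon>0$ along a subsequence. This event is determined by
$(\tilde M,\tilde M')$, and $x$ is independent of $\tilde M'$ given $\tilde M$.
Hence $\E_F[x\mid\tilde M]=m$, and likewise $\E_F[x'\mid\tilde M']=m'$. So Lemma
\ref{lem:rate} applies to $G=\E_F[mm^T]$ and to $G'=\E_F[m'm'^T]$. Take an
independent copy $(\bar m,\bar m')$ of $(m,m')$ under the conditional law. Then
\[
\|\E_F[mm'^T]\|_\Fr^2=\E_F[\langle m,\bar m\rangle\langle m',\bar m'\rangle]
\le\|G\|_\Fr\|G'\|_\Fr\le d\rho^2+o(d).
\]
This contradicts $\E_F[m^TCm']\ge(\rho+\varepsilon)\sqrt d$. The same holds for
$-C$, which proves the general case.

Now take $C=\pm I/\sqrt d$, and use
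$|\E_F\langle m,m'\rangle|\le(\tr G\tr G')^{1/2}$ in the last step. The same
argument gives
\begin{equation}\label{inner}
|\langle x,x'\rangle|/d\le1-D(\ell/d+\eta)+o_P(1).
\end{equation}

\emph{Anonymous case.} Here $(x,x')$ is obtained from a pair as in the general
case by applying one independent uniform permutation to both vectors. Condition
on the pair before it is permuted.

The diagonal part $\sum_aC_{aa}x_ax'_a$ is a linear permutation statistic. Its
mean is $\langle x,x'\rangle\tr C/d$, and its variance is at most
$\sum_a(x_ax_a')^2/(d-1)=O_P(1)$.

For the other part, let $a\ne b$ and $a'\ne b'$, and suppose these four indices
take $j$ distinct values. By inclusion--exclusion, the conditional mean of
$x_ax'_bx_{a'}x'_{b'}$ is $O(d^{-j})$ times a bounded combination of products of
sums $\sum_cx_c^px_c'^q$, of total degree four. A sum of degree one is
$O_P(\sqrt d)$, and a sum of degree two, three or four is $O_P(d)$. So this
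conditional mean is $O_P(d^{2-j})$. Given $(a,b)$, there are $O(d^{j-2})$ such
pairs $(a',b')$. Thus the conditional second moment matrix of
$(x_ax'_b)_{a\ne b}$ has absolute row sums $O_P(1)$, and
$\sum_{a\ne b}C_{ab}x_ax'_b=O_P(1)$.

The claim follows from \eqref{inner}, $|\tr C|\le\sqrt d$ and $\ell\le rd$.
\end{proof}

For a tensor $\cT(a_1,\dots,a_k;b_1,\dots,b_k)$ with indices in $[d]$, let
$\|\cT\|_\op$ be its norm as a $d^k\times d^k$ matrix with rows $a$ and columns
$b$. Define also
\[
\|\cT\|_*=\sup_{\|C_1\|_\Fr,\dots,\|C_k\|_\Fr\le1}
\Big|\sum_{a,b}\cT(a;b)\prod_{j=1}^kC_j(a_j,b_j)\Big| .
\]

\begin{Lemma}\label{lem:multi}
Let $\cT(a;b)=d^{-k/2}\E\prod_jx_{a_j}x'_{b_j}$ if the $a_j$ are distinct and the
$b_j$ are distinct, and let $\cT(a;b)=0$ otherwise. Then
$\|\cT\|_*\le\rho^k+o(1)$.
\end{Lemma}

\begin{proof}
Take any $C_1,\dots,C_k$ of Frobenius norm at most one. We must bound $|\E V|$,
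where
\[
V=d^{-k/2}\sum_{a\text{ distinct},\ b\text{ distinct}}\ \prod_jC_j(a_j,b_j)x_{a_j}x'_{b_j}.
\]
Give each row index and each column index an independent uniform color in $[k]$.
Let $V_j$ be $k^2d^{-1/2}$ times the sum of $C_j(a,b)x_ax'_b$ over the rows $a$
and columns $b$ of color $j$. Then $V$ is the average of $\prod_jV_j$ over the
colors.

Given $(x,x')$, the variable $V_j$ has mean $x^TC_jx'/\sqrt d$ and variance at
most
\[
\frac{k^2}d\Big(\sum_ax_a^2(C_jx')_a^2+\sum_bx_b'^2(C_j^Tx)_b^2
+\sum_{a,b}C_j(a,b)^2x_a^2x_b'^2\Big)=O_P(d^{-1/2}).
\]
Here we used that $\max_ax_a^2$ and $\max_bx_b'^2$ are $O_P(\sqrt d)$, by the
fourth moment bound. The variable $V_j$ has degree two in the colors. By
hypercontractivity (\cite[Chapter 10]{OD14}), its centered $L^k$ norm is at most
a constant times its standard deviation. H\"older's inequality and Lemma
\ref{lem:bilinear} now give
\[
|V|=\prod_j\frac{|x^TC_jx'|}{\sqrt d}+o_P(1)\le\rho^k+o_P(1).
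\]

It remains to check uniform integrability. Let $\mathbf x$ be $x^{\otimes k}$
with the entries at repeated indices set to zero, and define $\mathbf x'$
likewise. Then
\[
|V|\le d^{-k/2}|\mathbf x|\cdot|(C_1\otimes\dots\otimes C_k)\mathbf x'| .
\]
The first factor has fourth moment at most $(\E_\mu X^4)^k$, and the second has
second moment at most $k!$. So $\E|V|^{4/3}=O(1)$.
\end{proof}

\begin{Lemma}\label{lem:tensor}
Fix $k\ge0$ and $\Lambda$. Let $\cT(a;b)$ be symmetric in $a_1,\dots,a_k$ and
vanish when two of them coincide. Suppose $\|\cT\|_\op\le\Lambda d^{-k/2}$. If
$s$ is uniform on $\{\pm1\}^d$ and $d\to\infty$, then
\[
\sup_{|w|\le1}|\cT(s^{\otimes k};w^{\otimes k})|\le k!\,\|\cT\|_*+o_P(1).
\]
\end{Lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial. Note that
$\|\cT\|_*\le\|\cT\|_\Fr\le\Lambda$.

For a tensor $R$ of the same shape and $J\subset[k]$, let $R_J$ be $R$ written as
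a matrix with rows indexed by $((a_j)_{j\in J},b_1)$. A rank one test matrix for
$R_J$, rewritten with rows $a$ and columns $b$, is the Kronecker product of a
$d^{|J|}\times d$ matrix and a $d^{k-|J|}\times d^{k-1}$ matrix. If $|J|\ne1$,
its rank is at most $d^{k-1}$. The nuclear norm is at most the Frobenius norm
times the square root of the rank. Hence
\begin{equation}\label{flat}
\|R_J\|_\op\le d^{(k-1)/2}\|R\|_\op\qquad\text{if }|J|\ne1 .
\end{equation}

\emph{Step 1: a decomposition.} Fix $\varepsilon\in(0,1)$. Let $C_1,\dots,C_q$ be
orthonormal left singular vectors of $\cT_{\{1\}}$ for the singular values above
$\varepsilon$, viewed as $d\times d$ matrices. Then
$q\le\Lambda^2/\varepsilon^2$.

For a matrix $C$, let $\cT[C]$ be the contraction of $\cT$ with $C$ in the
indices $(a_1,b_1)$. The same comparison of nuclear and Frobenius norms gives
\begin{equation}\label{small}
\|\cT[C]\|_\op\le\Lambda d^{-(k-1)/2}\|C\|_\Fr,\qquad
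\|C_p\|_\op\le\frac\Lambda{\varepsilon\sqrt d}.
\end{equation}
For the second bound, test $\cT$ against $uv^T\otimes Y_p$, where $u,v$ are unit
vectors and $Y_p$ is the right singular vector. This test matrix has rank at most
$d^{k-1}$. If $\|C\|_\Fr\le1$, then $\cT[C]$ satisfies the hypotheses with $k-1$
in place of $k$, and $\|\cT[C]\|_*\le\|\cT\|_*$.

Let $a_{-j}$ be $a$ with $a_j$ removed, and put
\[
R(a;b)=\cT(a;b)-\sum_{j=1}^k\ \sum_{p=1}^qC_p(a_j,b_1)\,\cT[C_p](a_{-j};b_2,\dots,b_k).
\]
By symmetry, the $j$th term is an orthogonal projection of $\cT$. So
$\|R\|_\Fr\le(k+1)\Lambda$. By \eqref{small}, $\|R\|_\op=O(d^{-k/2})$ for fixed
$\varepsilon$. Then \eqref{flat} gives $\|R_J\|_\op=o(1)$ for $|J|\ne1$.

For $J=\{j\}$, subtracting the $j$th term removes all singular values of $\cT_J$
above $\varepsilon$. Each other term becomes a sum of $q$ Kronecker products of
$C_p^T$ with a matrix of Frobenius norm at most $\Lambda$. By \eqref{small}, it
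has norm $o(1)$. Therefore
\begin{equation}\label{allflat}
\max_{J\subset[k]}\|R_J\|_\op\le\varepsilon+o(1).
\end{equation}

\emph{Step 2: the remainder is small.} Let $R(g^1,\dots,g^k)$ be the
$d\times d^{k-1}$ matrix, with rows indexed by $b_1$, obtained by contracting
each $a_j$ with a vector $g^j$. Let the $g^j$ be independent standard Gaussian
vectors.

The sum of the fourth powers of the singular values of this matrix involves four
copies of $R$. They form two pairs, and each pair shares a row index. By Wick's
formula, the expectation is a sum of $3^k$ terms, one for each way of matching
the four copies of every $a_j$. In a given term, let $J$ be the set of $j$ that
are matched within the two pairs. Summing within each pair gives $R_J^TR_J$. The
term is then the inner product of $R_J^TR_J$ with a rearrangement of itself, so
it is at most $\|R_J^TR_J\|_\Fr^2\le\|R_J\|_\op^2\|R\|_\Fr^2$. By
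\eqref{allflat},
\begin{equation}\label{wick}
\E\|R(g^1,\dots,g^k)\|_\op^4\le3^k(k+1)^2\Lambda^2\varepsilon^2+o(1).
\end{equation}

Let $R^\circ$ be $R$ with the entries at repeated $a$-indices set to zero. Color
$[d]$ uniformly with $k$ colors, and let $s^j$ be $s$ with the coordinates not of
color $j$ set to zero. Then $R^\circ(s,\dots,s)$ is $k^k$ times the average of
$R(s^1,\dots,s^k)$ over the colors. For fixed colors, realize $s_a$ as the sign
of $g^j_a$, where $j$ is the color of $a$. Then
$\E[R(g^1,\dots,g^k)\mid s]=(2/\pi)^{k/2}R(s^1,\dots,s^k)$. By Jensen's
inequality and \eqref{wick},
\[
\E\|R^\circ(s,\dots,s)\|_\op\le c(k,\Lambda)\sqrt\varepsilon+o(1).
\]
If $k=1$, then $R=R^\circ$. If $k\ge2$, then, since $\cT$ and $\cT[C_p]$ vanish
at repeated $a$-indices,
\[
(R^\circ-R)(s,\dots,s)=k(k-1)\sum_pC_p^T\,\cT[C_p](\,\cdot\,,s,\dots,s;\,\cdot\,).
\]
The last factor has expected squared Frobenius norm at most $(k-2)!\,\Lambda^2$.
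By \eqref{small}, this difference has expected norm $o(1)$. Consequently,
\begin{equation}\label{peel}
\E\sup_{|w|\le1}\Big|\cT(s^{\otimes k};w^{\otimes k})
-k\sum_p(s^TC_pw)\,\cT[C_p](s^{\otimes(k-1)};w^{\otimes(k-1)})\Big|
\le c(k,\Lambda)\sqrt\varepsilon+o(1).
\end{equation}

\emph{Step 3: induction.} The inner product
$\langle C_p^Ts,C_{p'}^Ts\rangle$ has mean $\mathbf 1\{p=p'\}$ and variance at
most $2\|C_pC_{p'}^T\|_\Fr^2=O(1/d)$. So the vector $(s^TC_pw)_{p\le q}$ has norm
at most $1+o_P(1)$, uniformly in $|w|\le1$.

The map
\[
t\longmapsto\sup_{|w|\le1}\Big|\cT\Big[\sum_pt_pC_p\Big](s^{\otimes(k-1)};w^{\otimes(k-1)})\Big|
\]
is a seminorm on $\R^q$. By induction, it is at most $(k-1)!\|\cT\|_*+o_P(1)$ on
an $\varepsilon$-net of the unit sphere, which we may take of bounded size. On
the whole unit ball it is at most $(1-\varepsilon)^{-1}$ times this. Insert these
bounds in \eqref{peel} and let $\varepsilon\downarrow0$.
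\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:row}]
The tensor of Lemma \ref{lem:multi} satisfies $\|\cT\|_\op\le k!\,d^{-k/2}$,
because $\|K\|_\op\le1$. Moreover,
\[
\cT(s^{\otimes k};w^{\otimes k})=(k!)^2d^{-k/2}\sum_{|\alpha|=|\beta|=k}K(\alpha,\beta)s^\alpha w^\beta .
\]
Apply Lemmas \ref{lem:tensor} and \ref{lem:multi}.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

We prove Theorem \ref{thm:strong}(I) in the settings of Theorems \ref{thm:anon}
and \ref{thm:general}. This contains part (I) of those theorems, because
contiguity excludes a consistent test. We bound the second moment of the
likelihood ratio on a set of typical labels, as in \cite{BMNN16,PWBM18}.

It is enough to treat an arbitrary sequence of fixed seeds. Indeed, suppose
$\PP_0(E_n)\to0$ while $\PP_1(E_n)\ge\varepsilon$. By Markov's inequality there
are seeds $u_n$ with $\PP_0(E_n\mid u_n)\to0$ and
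$\PP_1(E_n\mid u_n)\ge\varepsilon/2$. For the claim on recovery, fix a seed that
does at least as well as the average. In the anonymous case we do not fix
$\pi_i$, but regard it as part of $M_i$.

Let $\bar\lambda=\sup_nn\theta^2$. Constants $C$ below depend only on
$\bar\lambda$. Let $K_i$ and $\rho_i$ be the quantities of Section
\ref{sec:row} for node $i$, with $\rho_i=0$ if $d_i=0$. For $v\in\R^n$ put
\[
H_i(v)=\theta^2\rho_i\sqrt{d_i}\,|v_{B_i}|\le\bar\lambda|v|/\sqrt n .
\]
The next lemma is the only place where the condition on $\lambda$ is used.

\begin{Lemma}\label{lem:gap}
If $\eta$ is small enough, there is $c\in(0,1)$ such that, for large $n$ and all
$v\in\R^n$,
\[
\sum_i\Big[H_i(v)^2-\big(|v_i|-H_i(v)\big)_+^2\Big]\le-c|v|^2 .
\]
\end{Lemma}

\begin{proof}
In the general case, $\sum_id_i\rho_i^2\le N\Psi(r+\eta)$ by concavity. In the
anonymous case, the sum equals $N(1-D(r+\eta))^2$. Also
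$2\nu\theta^4N\to\lambda^2$. Both $\Psi$ and $D$ are continuous at $r$. So for
small $\eta$, some $c\in(0,1)$ and large $n$,
\[
2\nu\theta^4\sum_id_i\rho_i^2\le(1-c)^2 .
\]
Let $w_i=\max\{|v_i|,H_i(v)\}$. The $i$th summand in the lemma equals
$2H_i(v)w_i-w_i^2$. Since $H_i(v)\le H_i(w)$, the Cauchy--Schwarz inequality
gives
\[
2\sum_iH_i(v)w_i\le2\Big(\theta^4\sum_id_i\rho_i^2\Big)^{1/2}
\Big(\sum_{(i,j)\in\mathcal E}w_i^2w_j^2\Big)^{1/2}\le(1-c)|w|^2,
\]
because the last sum is at most $\nu|w|^4/2$. Finally, $|w|\ge|v|$.
\end{proof}

Given $\sigma$, the messages are independent. Their likelihood ratio with respect
to $\PP_0$ is $\cL(\sigma)=\prod_i\cL_i(\sigma)$, where
\[
\cL_i(\sigma)=\E_0\Big[\prod_{a\in B_i}\big(1+\theta\sigma_i\sigma_aX(A_{ia})\big)\,\Big|\,M_i\Big]\ge0 .
\]
Hence $\E_0[\cL(\sigma)\cL(\sigma')]=\prod_i\Gamma_i$, with $\Gamma_i\ge0$ and
\[
\Gamma_i=1+\sum_{j,k\ge1}\sigma_i^j\sigma_i'^k\,\Gamma_i^{jk}(\sigma,\sigma'),\qquad
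\Gamma_i^{jk}(u,v)=\theta^{j+k}\sum_{\substack{\alpha,\beta\subset B_i\\|\alpha|=j,\ |\beta|=k}}
K_i(\alpha,\beta)u^\alpha v^\beta .
\]
Let $\mathbb B=\{v\in\R^n:|v|\le\sqrt n\}$. We have $\|K_i\|_\op\le1$ and
$\sum_{|\alpha|=j}(u^\alpha)^2\le|u|^{2j}/j!$. So for $u,v\in\mathbb B$,
\begin{equation}\label{dom}
|\Gamma_i^{jk}(u,v)|\le\frac{(\theta|u_{B_i}|)^j(\theta|v_{B_i}|)^k}{\sqrt{j!\,k!}}
\le\frac{\bar\lambda^{(j+k)/2}}{\sqrt{j!\,k!}} .
\end{equation}

\emph{Typical labels.} Define
\[
\epsilon_i(\sigma)=\sum_{j>k\ge1}\sup_{v\in\mathbb B}|\Gamma_i^{jk}(\sigma,v)|
+\sum_{k\ge1}\sup_{v\in\mathbb B}\Big(|\Gamma_i^{kk}(\sigma,v)|-\frac{H_i(v)^k}{k!}\Big)_+ .
\]
By \eqref{dom}, these series are dominated by a convergent one, and
$\epsilon_i\le C$. For uniform $\sigma$ and $j>k$,
\[
\E\sup_{v\in\mathbb B}\Gamma_i^{jk}(\sigma,v)^2
\le\theta^{2(j+k)}n^k\sum_{|\beta|=k}\sum_\alpha K_i(\alpha,\beta)^2
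\le\theta^{2(j+k)}n^{2k}=O(1/n).
\]
Each term of the second series tends to zero in probability, uniformly in $i$.
This follows from Proposition \ref{prop:row} if $d_i\ge\sqrt n$, and from
\eqref{dom} if $d_i<\sqrt n$. Hence $\max_i\E\epsilon_i(\sigma)\to0$.

Next write
$\sum_i\sigma_i\Gamma_i^{12}(\sigma,v)=\sum_{|\beta|=2}\zeta_\beta(\sigma)v^\beta$.
Each monomial $\sigma_i\sigma_a$ arises from at most two nodes, so
\[
\E\sum_\beta\zeta_\beta^2\le2\theta^6\sum_i\sum_{a\in B_i}\sum_\beta K_i(\{a\},\beta)^2
\le2\theta^6N=O(1/n).
\]
By Markov's inequality there is $\delta_n\to0$ such that the set
\[
\cG=\Big\{\sigma:\ \sum_i\epsilon_i(\sigma)\le\delta_nn,\ \ \sum_\beta\zeta_\beta(\sigma)^2\le\delta_n^2\Big\}
\]
has probability tending to one. In the next two lemmas $\sigma\in\cG$ is fixed,
$\E'$ and $\PP'$ refer to a uniform $\sigma'$, and all bounds are uniform in
$\sigma$.

\begin{Lemma}\label{lem:rare}
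For every $\delta>0$ there is $\delta'>0$ such that, for large $n$, every
$\mathcal A\subset\cG$ with $\PP'(\mathcal A)\le e^{-\delta n}$ satisfies
$\E'[\mathbf 1_{\mathcal A}\prod_i\Gamma_i]\le e^{-\delta'n}$.
\end{Lemma}

\begin{proof}
We use a mean-field bound of the kind developed for nonlinear large deviations
(\cite{CD16}). Write
$p_{ik}(v)=\Gamma_i^{kk}(\sigma,v)=\langle T_{ik},(v/\sqrt n)^{\otimes k}\rangle$
with a symmetric tensor $T_{ik}$. From $\|K_i\|_\op\le1$ we get
$\|T_{ik}\|_\Fr\le\bar\lambda^k/k!$. View $T_{ik}$ as an $n\times n^{k-1}$
matrix, and put $\Omega=n^{-1}\sum_{i,k}4^kT_{ik}T_{ik}^T$. Then
$\tr\Omega\le C$. For $u,v\in\mathbb B$, using $\sum_kk^24^{-k}<1$,
\begin{equation}\label{lip}
\frac1n\sum_{i,k}|p_{ik}(u)-p_{ik}(v)|\le\frac1n\sum_{i,k}\frac{k\,|T_{ik}^T(u-v)|}{\sqrt n}
\le\Big(\frac{(u-v)^T\Omega(u-v)}n\Big)^{1/2}.
\end{equation}
Fix $\varepsilon>0$. At most $8C/\varepsilon^2$ eigenvalues of $\Omega$ exceed
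$\varepsilon^2/8$. Cut the coordinates of $v/\sqrt n$ along their eigenvectors
into short intervals. This splits $\mathbb B$ into a bounded number of convex
cells, on each of which the right side of \eqref{lip} is at most $\varepsilon$.

Take a cell $\mathcal C$ with
$Z_{\mathcal C}=\E'[\mathbf 1_{\mathcal A\cap\mathcal C}\prod_i\Gamma_i]>0$. Let
$\chi$ be the law with density
$\mathbf 1_{\mathcal A\cap\mathcal C}\prod_i\Gamma_i/Z_{\mathcal C}$ with respect
to $\PP'$. Its mean $v$ lies in $\mathcal C$, and
\begin{equation}\label{gibbs}
\log Z_{\mathcal C}=\sum_i\E_\chi\log\Gamma_i-\mathrm{KL}(\chi\,\|\,\PP').
\end{equation}

Let $\sigma'\in\mathcal A\cap\mathcal C$ and write $H_i=H_i(v)\le\bar\lambda$. We
make three changes in the expansion of $\Gamma_i$. First, we drop the terms with
$j\ne k$. As $\Gamma_i^{jk}(\sigma,\sigma')=\Gamma_i^{kj}(\sigma',\sigma)$, this
costs at most $\epsilon_i(\sigma)+\epsilon_i(\sigma')$. Second, we replace
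$p_{ik}(\sigma')$ by $p_{ik}(v)$, at a total cost of at most $\varepsilon n$ by
\eqref{lip}. Third, we clip $p_{ik}(v)$ to $[-H_i^k/k!,H_i^k/k!]$, at a cost of
at most $\epsilon_i(\sigma)$. Separating even and odd $k$, we obtain for large
$n$
\[
\Gamma_i\le(1+\sigma_i't_i)\cosh H_i+\mathrm{err}_i,\qquad
\mathrm{err}_i\ge0,\qquad\sum_i\mathrm{err}_i\le2\varepsilon n .
\]
Here $|t_i|\le\tanh H_i$, and $t_i$ does not depend on $\sigma'$. The main term
lies between $e^{-H_i}$ and $e^{H_i}$. So
\begin{equation}\label{logs}
\sum_i\log\Gamma_i\le\sum_i\log\big[(1+\sigma'_it_i)\cosh H_i\big]+C\varepsilon n .
\end{equation}

Let $\mathrm{kl}(a,b)$ be the divergence between the laws on $\{\pm1\}$ with
means $a$ and $b$. We have
$\mathrm{KL}(\chi\|\PP')\ge\sum_i\mathrm{kl}(v_i,0)$. By Pinsker's inequality,
\[
\E_\chi\log(1+\sigma_i't_i)-\mathrm{kl}(v_i,0)=-\mathrm{kl}(v_i,t_i)
\le-\tfrac12(|v_i|-H_i)_+^2 .
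\]
Since $\log\cosh H_i\le H_i^2/2$, it follows from \eqref{gibbs}, \eqref{logs} and
Lemma \ref{lem:gap} that
\[
\log Z_{\mathcal C}\le-\tfrac c2|v|^2+C\varepsilon n .
\]
We also have $\mathrm{KL}(\chi\|\PP')\ge\delta n$, because $\chi$ is carried by
$\mathcal A$. This gives a second bound,
\[
\log Z_{\mathcal C}\le\sum_iH_i-\delta n+C\varepsilon n
\le\bar\lambda\sqrt n\,|v|-\delta n+C\varepsilon n .
\]
Use the second bound if $|v|\le\delta\sqrt n/(2\bar\lambda)$, and the first
otherwise. Choose $\varepsilon$ small in terms of $\delta$, $c$ and
$\bar\lambda$, and sum over the cells.
\end{proof}

\begin{Lemma}\label{lem:bounded}
$\E'[\mathbf 1_{\cG}\prod_i\Gamma_i]=O(1)$.
\end{Lemma}

\begin{proof}
Put
\[
P_{ik}(v)=\sum_j\sigma_i^j\Gamma_i^{jk}(\sigma,v)=\theta^k\sum_{|\beta|=k}h_i(\beta)v^\beta,
\qquad y_{im}=\sum_{k\ge m}\sigma_i'^kP_{ik}(\sigma').
\]
Then $\Gamma_i=1+y_{i1}$, and
$\sum_\beta h_i(\beta)^2\le(1+\theta^2)^n\le e^{\bar\lambda}$.

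The variable $y_{im}$ is a multilinear polynomial in the independent signs
$\sigma'_i\sigma'_a$, $a\in B_i$. For $p\ge2$, the Bonami inequality
(\cite[Chapter 9]{OD14}) states that
\[
\|y_{im}\|_p^2\le\sum_{|\beta|\ge m}\big((p-1)\theta^2\big)^{|\beta|}h_i(\beta)^2 .
\]
We use this when $p\theta^2\le1$, and the bound $|y_{im}|\le C$ from \eqref{dom}
otherwise. Thus $\|y_{im}\|_p\le C(p/n)^{m/2}$ for $m=1,2,3$ and all $p\ge2$. In
the same way, $\|P_{i1}(\sigma')\|_p\le C(p/n)^{1/2}$.

For $y\ge-1$ we have $1+y\le\exp(y-y^2/2+|y|^3/3)$. Hence
$\prod_i\Gamma_i\le\exp(q(\sigma')+R)$, where
\[
q(v)=\sum_i\Big[v_iP_{i1}(v)+P_{i2}(v)-\tfrac12P_{i1}(v)^2\Big],\qquad
R=\sum_i\Big[|y_{i3}|+|P_{i1}(\sigma')\,y_{i2}|+\tfrac13|y_{i1}|^3\Big].
\]
By H\"older's inequality, $\|R\|_p\le Cp^{3/2}/\sqrt n$. Markov's inequality then
gives $c_1>0$ such that
\begin{equation}\label{tail}
\PP'(R>t)\le e^2\exp(-c_1n^{1/3}t^{2/3})\qquad\text{for all }t>0 .
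\end{equation}

Write $q(v)=v^T\Theta v$ with $\Theta$ symmetric. The form $P_{i1}$ does not
involve $v_i$, and $P_{i2}$ is multilinear, so $\tr\Theta\le0$. The coefficient
vectors of $P_{i1}$ and $P_{i2}$ have norms at most $C\theta$ and $C\theta^2$, so
$\|\Theta\|_\Fr\le C$.

To bound the top eigenvalue of $\Theta$, take $|v|=\sqrt n$. Then
\[
q(v)-\frac n2=\sum_i\Big[P_{i2}(v)-\tfrac12\big(v_i-P_{i1}(v)\big)^2\Big].
\]
By the definitions of $\epsilon_i$ and $\cG$,
\[
|P_{i1}(v)|\le H_i(v)+\epsilon_i(\sigma),\qquad
\sum_iP_{i2}(v)\le\frac12\sum_iH_i(v)^2+2\delta_nn .
\]
The first bound gives
$(v_i-P_{i1}(v))^2\ge(|v_i|-H_i(v))_+^2-2|v_i|\epsilon_i(\sigma)$, and we have
$\sum_i|v_i|\epsilon_i(\sigma)\le Cn\sqrt{\delta_n}$. By Lemma \ref{lem:gap},
$q(v)\le(1-c)n/2+o(n)$. So $\lambda_{\max}(\Theta)\le1/2-c/4$ for large $n$.

Choose $p>1$ with $p(1/2-c/4)<1/2$, and define $p'$ by $1/p+2/p'=1$. Let
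$\varepsilon>0$ be a small constant. Let $\Theta_1$ and $\Theta_2$ be the
spectral parts of $\Theta$ with eigenvalues in $(\varepsilon,\infty)$ and in
$[-\varepsilon,\varepsilon]$. Then $q(v)\le v^T\Theta_1v+v^T\Theta_2v$. The rank
of $\Theta_1$ is bounded, and
$\tr\Theta_2\le\|\Theta\|_\Fr^2/\varepsilon$. We bound three exponential moments.

First, let $g$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
\[
\E'e^{p\sigma'^T\Theta_1\sigma'}=\E\,\E'e^{\langle(2p\Theta_1)^{1/2}g,\sigma'\rangle}
\le\det(I-2p\Theta_1)^{-1/2}=O(1).
\]
Second, the Hanson--Wright inequality (\cite{RV13}) gives, with an absolute
constant $c_2>0$,
\[
\PP'(\sigma'^T\Theta_2\sigma'-\tr\Theta_2>t)
\le2\exp\big(-c_2\min\{t^2/\|\Theta_2\|_\Fr^2,\ t/\varepsilon\}\big).
\]
So $\E'e^{p'\sigma'^T\Theta_2\sigma'}=O(1)$ if $\varepsilon$ is small. Third, for
$t\le\varepsilon n$ the bound \eqref{tail} is at most
$e^2\exp(-c_1\varepsilon^{-1/3}t)$. So $\E'[e^{p'R};R\le\varepsilon n]=O(1)$ if
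$\varepsilon$ is small.

H\"older's inequality now gives $\E'[\prod_i\Gamma_i;R\le\varepsilon n]=O(1)$. By
\eqref{tail}, the set $\cG\cap\{R>\varepsilon n\}$ has exponentially small
probability. Its contribution is $o(1)$ by Lemma \ref{lem:rare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}(I)]
Let $\cL_\cG=\E_\sigma[\mathbf 1_\cG(\sigma)\cL(\sigma)]$. By Lemma
\ref{lem:bounded}, $\E_0\cL_\cG^2=O(1)$. For any events $E_n$,
\[
\PP_1(E_n)\le\PP(\sigma\notin\cG)+\big(\PP_0(E_n)\,\E_0\cL_\cG^2\big)^{1/2}.
\]
This proves contiguity.

Let $\cL=\E_\sigma\cL(\sigma)$, so that $\PP_1(\cL<\varepsilon)\le\varepsilon$.
Under $H_1$, draw $\sigma'$ from the posterior law of the labels given the data
$M$. Then $\sigma'$ is marginally uniform. The triple $(\sigma,\sigma',M)$ has
density $\cL(\sigma)\cL(\sigma')/\cL$ with respect to the product of two uniform
laws and $\PP_0$. For $\delta>0$, the probability that
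$|\langle\sigma,\sigma'\rangle|>\delta n$ is therefore at most
\[
2\PP(\sigma\notin\cG)+\varepsilon+\frac1\varepsilon\max_{\sigma\in\cG}
\E'\Big[\prod_i\Gamma_i;\ \sigma'\in\cG,\ |\langle\sigma,\sigma'\rangle|>\delta n\Big].
\]
By Hoeffding's inequality and Lemma \ref{lem:rare}, this is $\varepsilon+o(1)$.
Hence $\E\langle\sigma,\sigma'\rangle^2=o(n^2)$. For a unit vector $\hat v(M)$,
\[
\E\langle\hat v,\sigma\rangle^2\le\E\big\|\E[\sigma\sigma^T\mid M]\big\|_\Fr
\le\big(\E\langle\sigma,\sigma'\rangle^2\big)^{1/2}=o(n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss} and Corollary \ref{cor:one}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The ratio $(1-e^{-u})^2/u$ increases up to $u_*$ and then decreases. Hence
\[
\sup_{s\ge r}\frac rs\,(1-4^{-s})^2=\varphi(r\log4)=\rho_G(r)^2 .
\]
By \eqref{shannon}, $\rho^-\ge\rho_G$ for every $S$. If $S$ is standard normal,
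then $D(s)=4^{-s}$. So $\Phi(D(s))=\varphi(s\log4)$ is already concave, and
$\rho^+=\rho_G$. Both parts, and the corresponding case of Theorem
\ref{thm:strong}, now follow from Sections \ref{sec:upper} and \ref{sec:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Part (I) is Theorem \ref{thm:gauss}(I) with $r=1>r_*$. An anonymous scheme of
rate one becomes a dichotomization when its messages are padded with zeros. So
Theorem \ref{thm:anon}(II) and $D(1)\le1/4$ give part (II). If $S$ has entropy at
most one bit, then $Y=S$ shows that $D(1)=0$. This gives the first claim of (III).

Conversely, suppose $D(1)=0$. Then there are $Y_m$ with $I(S;Y_m)\le1$ and
$\E(S-Y_m)^2\to0$. Mutual information is lower semicontinuous under weak
convergence, so $I(S;S)\le1$. This means that $S$ is discrete with entropy at
most one bit.

For every other $S$, continuity therefore gives $s>1$ with $D(s)>0$. Put
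$\phi=\Phi(D(s))<1$. The concave function
$t\mapsto\phi+(1-\phi)\min\{t/s,1\}$ majorizes $\Phi\circ D$, and it is below $1$
at $t=1$. Hence $\rho^+(1)<1$.
\end{proof}

\end{document}
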